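# What d Choices Buy: Tight Worst-Order Variance Bounds for Basic CocoSketch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoSketch answers partial key queries by running Unbiased SpaceSaving on $d$ hashed buckets per packet instead of on the whole table. Its basic version is known to be unbiased, but its published error bounds concern a different version, from which the choice among $d$ buckets has been removed. We determine what that choice buys. We assume fixed $d\ge2$, $d$ arrays of $l\ge4d$ buckets, random hashing, and unit-weight packets. For *every* vector of flow sizes, we find the total variance under the worst arrival order, up to factors depending only on $d$. Apart from one explicit logarithmic term, it is the variance of an optimal offline summary with a *random number of rows*: the largest of $d$ distinct uniform draws from $\{1,\dots,l\}$. On Zipf traffic with exponent $\alpha>1$ and sufficiently many flows, this gives a phase transition. The sketch is within a constant factor of optimal for $\alpha<(d+1)/2$, and its worst-order variance is polynomially larger than optimal for $\alpha>(d+1)/2$. We also bound the variance of each individual query. Finally, we show that order matters: on equal flows served round-robin, the sketch eventually records every flow if and only if cuckoo hashing could place them all.

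## CCS CONCEPTS

• **Networks** → **Network measurement**; • **Theory of computation** → **Sketching and sampling**.

## KEYWORDS

Sketch; Partial Key Query; Subset Sum Estimation; Power of Choices

## 1 INTRODUCTION

Operators often learn which header fields matter only after the traffic has passed. CocoSketch, introduced by Zhang et al. [1], supports such queries with one small table of full keys and estimated sizes, which is aggregated at query time. The design objective is the *total variance* of the table, that is, the expected sum of squared errors over all flows.

CocoSketch derives from Unbiased SpaceSaving (USS) [2], which sends a packet of an unrecorded flow to the smallest bucket in the table. The *basic* CocoSketch looks at only $d$ hashed buckets and takes the smallest of those. This rule, called stochastic variance minimization, minimizes the variance added by the current packet. Experiments show that two or three choices come close to USS in heavy hitter detection [1].

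The variance that this rule accumulates over a whole stream has, to our knowledge, not been determined. The error and recall bounds of [1] concern the *hardware-friendly* version, whose arrays are updated independently and make no choice. We therefore ask:

> *On which traffic are $d$ choices as good as an optimal summary, and how much is lost on the rest?*

We answer with one formula, for fixed $d\ge2$, $l\ge4d$ buckets per array, random hashing, and unit-weight packets. Let $\mathrm{OPT}_j$ be the least total variance of an unbiased $j$-row table built with full knowledge of the flow sizes. Let $J$ be the largest element of a uniformly random $d$-subset of $\{1,\dots,l\}$. Up to factors depending only on $d$,

$$\text{total variance in the worst order}\ \asymp\ \mathbb E[\mathrm{OPT}_J]+\text{a logarithmic correction}.$$

The correction is explicit. It matters only if the $(d-1)$-st largest flow far outweighs all smaller flows together.

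Table 1 shows what the formula gives on Zipf traffic. Each additional array extends the range of skew on which the sketch is optimal by $1/2$. The default $d=2$ of [1] is optimal up to a constant exactly for $\alpha<3/2$.

| Summary | $1<\alpha<\frac{d+1}2$ | $\alpha=\frac{d+1}2$ | $\alpha>\frac{d+1}2$ |
|---|---|---|---|
| One hardware-friendly array [1] | $l^{-1}$ | $l^{-1}$ | $l^{-1}$ |
| Best offline table with $dl$ rows | $l^{1-2\alpha}$ | $l^{-d}$ | $l^{1-2\alpha}$ |
| **Basic CocoSketch, worst order (this paper)** | $l^{1-2\alpha}$ | $l^{-d}\log l$ | $l^{-d}$ |

Table 1: Order of the total variance divided by $N^2$, for $N$ packets of Zipf traffic as in Corollary 1.

The difficulty is that a flow reuses its $d$ buckets. After an eviction, it faces counters that were shaped by its own earlier packets. We use two techniques. (a) A *product of martingales* bounds the probability that all buckets of a flow are large and held by other flows, in every arrival order. (b) *Seeding* the arrays with large flows gives matching lower bounds.

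The first technique also bounds the variance of any single partial key query (§4.3). In §4.4 we show that the restriction to the worst order cannot be dropped. For $d+1$ equal flows, the variance has order $N^2/l^d$ in the worst order, but order $N^2/l^{d^2}$ in the long run under round-robin arrivals. This paper is theoretical and reports no experiments.

## 2 BACKGROUND AND MOTIVATION

This section recalls the sketch, defines the benchmark, and explains why existing analyses do not settle the question.

### 2.1 Basic CocoSketch

The sketch has $d$ arrays of $l$ buckets. A bucket holds a key and a value, and is initially empty with value 0. Each flow hashes to one bucket in each array. A packet of flow $x$ is handled as follows [1, §4.1].

- **Hit.** If $x$ is the key of one of its buckets, that bucket's value increases by 1.
- **Miss.** Otherwise, one of its buckets of smallest value $V$ is chosen, with ties broken uniformly. The value becomes $V+1$, and the key becomes $x$ with probability $1/(V+1)$.

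We call $V$ the *level* of the miss. The estimate $\widehat f_x$ is the value of the bucket whose key is $x$, or 0 if there is none. A partial-key flow is a set $S$ of full-key flows. Its size $f(S)$ is estimated by $\widehat f(S)=\sum_{x\in S}\widehat f_x$.

Values never decrease, and no key is ever held by two buckets.

### 2.2 Total Variance Problem

Number the flows so that their sizes satisfy $f_1\ge f_2\ge\cdots$, with zeros after the last flow. Let $T_j=\sum_{i>j}f_i$, so that $T_0=N$.

**Definition 1 (Worst-Order Variance).** *The total variance of an arrival order is $\mathbb E\sum_x(\widehat f_x-f_x)^2$, over the hash functions and the coins. We write $W$ for its maximum over all orders with the given flow sizes.*

**Definition 2 (Optimal Variance).** *$\mathrm{OPT}_j$ is the minimum of $\mathbb E\sum_x(g_x-f_x)^2$ over random vectors $g$ that have mean $f$ and at most $j$ nonzero entries.*

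For $v>0$ and an integer $j\ge1$, put

$$\pi_x(v)=\min(1,f_x/v),\qquad \nu(v)=\sum_x\pi_x(v),\qquad \tau_j=\inf\{v>0:\nu(v)\le j\}.$$

It is classical (see [4]) that an optimal table keeps flow $x$ with probability $\pi_x(\tau_j)$, and that

$$\mathrm{OPT}_j=\sum_x f_x\max(0,\tau_j-f_x).\tag{1}$$

### 2.3 Existing Analyses and Limitations

**Analysis of CocoSketch:** Zhang et al. prove that the basic version is unbiased and that a miss at level $V$ adds $2V$ to the total variance [1, Lemma 3 and Theorem 2]. They do not bound the levels. For one hardware-friendly array, they compute the variance $f(S)(N-f(S))/l$ [1, Lemma 5]. That bound does not improve as the traffic concentrates on fewer flows, unless a single flow dominates.

**Analysis of USS:** Ting [2] proves unbiasedness by a martingale argument, and consistency for frequent items in i.i.d. streams. In USS, the level of a miss is at most the average value of all buckets. With $d$ choices, a flow may see only very large buckets.

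**Balanced allocations:** The classical analysis of $d$ choices [10] gives every ball fresh random choices. Here all packets of a flow share the same choices, and a hit ignores the loads.

## 3 OVERVIEW

We now state the scope of the analysis and outline its two techniques.

### 3.1 Problem Scope

We make three assumptions.

- **[A1]** Every packet has weight 1, and the stream is fixed independently of the sketch's randomness.
- **[A2]** The hash functions are independent and uniformly random. For the upper bounds, pairwise independence within each array suffices.
- **[A3]** $d\ge2$ and $l\ge4d$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $d$, and also on $\alpha$ for Zipf traffic. We do not optimize these factors.

### 3.2 Product of Martingales

Suppose that flow $x$ misses at level at least $v$. Then its buckets have $d$ distinct keys $y_1,\dots,y_d$, and all have value at least $v$.

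Consider one bucket and one flow $y$. Add the value that the bucket credits to $y$ to the number of packets of $y$ that have not been added to this bucket. The sum is a martingale starting at $f_y$.

These martingales depend on each other in complicated ways. However, a packet changes only one bucket, so their product over distinct buckets is again a martingale. The configuration above therefore has probability at most $\prod_i\pi_{y_i}(v)$, whatever the arrival order.

### 3.3 Seeding the Arrays

If the largest flows arrive first, the uniform tie-breaking spreads them over all arrays. A later flow then finds one of the top $j$ flows in each of its buckets with probability of order $(j/l)^d$. This accounts for $\mathbb E[\mathrm{OPT}_J]$.

The logarithmic term needs a second order. A very large flow arrives last and finds $d-2$ of its buckets blocked. It raises the other two in turn. The probability that it is still unrecorded at level $v$ decays like $v^{-2}$, while each miss costs $v$. The expected costs thus form a harmonic series.

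## 4 ANALYSIS

This section states and interprets the results, all under [A1]–[A3]. The proofs are in Appendix A.

### 4.1 Total Variance

With at most $d$ flows, an unrecorded flow always has an empty bucket, so the sketch is exact. The following theorem covers all other traffic.

**Theorem 1.** *Suppose that there are more than $d$ flows. Let $J$ be the largest element of a uniformly random $d$-subset of $\{1,\dots,l\}$. Then*

$$W\ \asymp\ \mathbb E[\mathrm{OPT}_J]+\frac{\mathrm{OPT}_d}{l^d}\,\ln\frac{T_{d-2}}{T_{d-1}}.\tag{2}$$

*The upper bound also holds for the total variance over the flows of any partial key.*

Since $\mathbb P[J=j]=\binom{j-1}{d-1}/\binom ld$, we have

$$\mathbb E[\mathrm{OPT}_J]\ \asymp\ l^{-d}\sum_{j=d}^{l}j^{d-1}\,\mathrm{OPT}_j.\tag{3}$$

**Interpretation:** The sketch behaves like an optimal sampler that usually has $\Theta(l)$ rows, but has at most $j$ rows with probability about $(j/l)^d$. It can therefore follow an optimal variance curve that decays like $j^{-\beta}$ for any $\beta<d$, but not one that decays faster than $j^{-d}$.

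The logarithm equals $\ln(1+f_{d-1}/T_{d-1})$. For $d=2$, the first term of (2) absorbs the second whenever the largest flow carries at most 99% of the packets.

### 4.2 Skewed Traffic

We next evaluate (2) on three kinds of traffic.

**Corollary 1.** *Let $f_j=\lfloor Fj^{-\alpha}\rfloor$ with $\alpha>1$ and $F\ge(2dl)^\alpha$. Then $\mathrm{OPT}_{dl}\asymp N^2l^{1-2\alpha}$, and*

$$W\asymp N^2\cdot\begin{cases}l^{1-2\alpha},&\alpha<(d+1)/2,\\ l^{-d}\log l,&\alpha=(d+1)/2,\\ l^{-d},&\alpha>(d+1)/2.\end{cases}$$

**Corollary 2.** *(a) For $k$ flows of equal size, with $d<k\le l$, we have $W\asymp N^2k^{d-1}/l^d$.*

*(b) Let $d=2$, with one flow of size $B$ and $m$ flows of size 1, where $B\ge m\ge2l$. Then $W\asymp m^2/l+(m/l)^2\ln(1+B/m)$.*

**Interpretation:** On Zipf traffic, the least number of arrays that is optimal up to a constant in every order is $\lfloor2\alpha\rfloor$.

Part (a) shows that no fixed $d$ and no constant factor of extra memory can match the variance of USS on all traffic, since USS with $k$ buckets is exact on $k$ flows. Part (b) shows a strong benefit of the second choice. The variance grows logarithmically in $B$, whereas a single array has total variance of order $Bm/l$.

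### 4.3 Individual Queries

The same method bounds the error of one partial-key flow.

**Theorem 2.** *For every arrival order and every fixed set $S$ of flows,*

$$\mathrm{Var}\big[\widehat f(S)\big]\ \le\ 4d\sum_{v=1,2,4,\dots}v\,\min\Big(1,\frac{\nu(v)}l\Big)^{d}\sum_{x\in S}\min(f_x,v)\ \le\ \frac{16d\,f(S)\,N}{l}.$$

**Interpretation:** The last expression is a worst-case guarantee of the kind previously proved for a hardware-friendly array. The middle expression adapts to the traffic. Above the optimal threshold $\tau_l$, the contribution of level $v$ is damped by the factor $(\nu(v)/l)^d$.

### 4.4 Arrival Order

Theorem 1 concerns the worst order. When flows keep returning, an eviction lets a flow move to another of its buckets, and the sketch can do much better.

**Theorem 3.** *Fix the hash functions and $k$ flows, and let the packets cycle through these flows forever.*

*(a) Suppose that the flows can be assigned to distinct buckets, each to one of its own $d$. Then almost surely only finitely many misses occur, and the total variance after $N$ packets is $o(N^2)$ as $N\to\infty$.*

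*(b) Otherwise, the total squared error is at least $(N/k)^2$ after every full round.*

**Interpretation:** The condition in (a) is the feasibility condition of $d$-ary cuckoo hashing [13, 14]. The sketch finds such an assignment although it never relocates a key.

For $k=d+1$, the condition fails only if all flows have the same $d$ buckets, which has probability $l^{-d^2}$. The long-run variance thus has order $N^2/l^{d^2}$, against $N^2/l^d$ in Corollary 2(a). Theorem 3 is a limit statement and gives no useful convergence rate.

## 5 RELATED WORK

**Subset sum estimation:** The closest works are CocoSketch [1] and USS [2], which builds on SpaceSaving [3]. Our Lemma 1 restates their one-step calculations. Each factor of our product martingale is a per-bucket form of Ting's martingale. Our benchmark is the variance-optimal sample of Cohen et al. [4]. Cohen [6] bounds the variance of sample-and-hold on unaggregated streams, and Berinde et al. [5] bound the error of deterministic counter algorithms by the residual mass $T_j$. None of these algorithms, except CocoSketch, confines a flow to $d$ buckets.

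**Limited associativity:** Randomized admission [7], HashPipe [8] and PRECISION [9] also approximate SpaceSaving with a few buckets per packet. They target heavy hitter detection and use different replacement rules, so our formula does not apply to them directly.

**Tight analyses of hashed sketches:** Aamand et al. [11] give tight error bounds for Count-Min and nearly tight ones for Count Sketch on Zipf data. Fusy and Kucherov [12] relate the long-run error of conservative update to the peelability of the hash hypergraph. Theorem 3 is similar in spirit, with matchings in place of peeling.

## 6 CONCLUSIONS

For fixed $d$ and unit-weight packets, we determined the worst-order total variance of basic CocoSketch up to constant factors, for every vector of flow sizes. The formula identifies the traffic on which $d$ choices suffice, and it places the threshold on Zipf traffic at $\alpha=(d+1)/2$. It remains open to find the corresponding formulas for weighted packets, for growing $d$, and for i.i.d. arrivals with unequal rates.

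## A PROOFS

### A.1 Miss Costs and Optimal Variance

We first express the variance in terms of misses, and then estimate $\mathrm{OPT}_j$.

**Lemma 1.** *The estimates are unbiased, and distinct estimates have nonpositive covariance. $\mathrm{Var}[\widehat f_x]$ is the expected sum of the levels of the misses in which $x$ is either the arriving flow or the key of the chosen bucket. Hence the total variance is twice the expected sum of the levels of all misses.*

*Proof.* Track the vector of estimates minus the true counts so far. A hit, or a miss at level 0, leaves it unchanged.

Suppose that $x$ misses in a bucket with key $y$ and value $V\ge1$. Coordinates $(x,y)$ change by $(V,-V)$ with probability $1/(V+1)$, and by $(-1,1)$ otherwise. Each change has mean 0 and second moment $V$, and the product of the two changes is negative. The claims follow from the orthogonality of martingale increments. □

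In particular, aggregating flows by a partial key cannot increase the total variance.

**Lemma 2.** *For integers $0\le i<j$,*

$$\tau_j\le\frac{T_i}{j-i}\qquad\text{and}\qquad\frac{T_jT_{j-1}}{2j}\le\mathrm{OPT}_j\le\frac{2T_jT_i}{j-i}.$$

*Proof.* If $T_j=0$, then $\tau_j=\mathrm{OPT}_j=0$. Assume that $T_j>0$. The bound on $\tau_j$ follows from $\nu(v)\le i+T_i/v$.

Write $\pi_x=\pi_x(\tau_j)$, so that $\sum_x\pi_x=j$. Since $\nu(f_j)>j$, we have $\tau_j>f_j$. Thus $j\ge\sum_{x\ge j}\pi_x=T_{j-1}/\tau_j$, and

$$s:=\sum_{x\le j}(1-\pi_x)=\sum_{x>j}\pi_x=T_j/\tau_j.$$

By (1), $\mathrm{OPT}_j=\tau_j^2\sum_x\pi_x(1-\pi_x)$. The last sum is at most $2s$. It is at least $s/2$: use the terms $x\le j$ if $\pi_j\ge1/2$, and the terms $x>j$ otherwise. Hence $\tau_jT_j/2\le\mathrm{OPT}_j\le2\tau_jT_j$. Substituting the two bounds on $\tau_j$ finishes the proof. □

### A.2 Product of Martingales

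In this section we prove the main lemma and Theorem 2.

**Lemma 3.** *Fix the hash functions, distinct buckets $b_1,\dots,b_r$, flows $y_1,\dots,y_r$, and $v>0$. The probability that there is a time at which every $b_i$ has key $y_i$ and value at least $v$ is at most $\prod_i\pi_{y_i}(v)$.*

*Proof.* Let $Y_i$ be the value of $b_i$ if its key is $y_i$, and 0 otherwise. Put

$$Z_i=Y_i+f_{y_i}-(\text{number of packets of }y_i\text{ added to }b_i\text{ so far}).$$

Then $Z_i\ge Y_i\ge0$, and initially $Z_i=f_{y_i}$.

Condition on the past and on the bucket that receives the next packet. Only the $Z_i$ of that bucket can change. Let $V$ be its value. There are four cases.

- The packet belongs to $y_i$, and $y_i$ is the key. Then $Y_i$ increases by 1, and $Z_i$ is unchanged.
- The packet belongs to $y_i$, and $y_i$ is not the key. Then $Y_i$ jumps from 0 to $V+1$ with probability $1/(V+1)$, so $Z_i$ is unchanged in expectation.
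- The packet belongs to another flow, and $y_i$ is the key. Then $Y_i$ becomes $V+1$ with probability $V/(V+1)$, and 0 otherwise. Its mean remains $V$.
- The packet belongs to another flow, and $y_i$ is not the key. Then $Y_i$ remains 0.

Thus $\prod_{i\in I}Z_i$ is a nonnegative martingale for every index set $I$. Take $I=\{i:f_{y_i}<v\}$. On the event in the lemma, this product reaches $v^{|I|}$. By Doob's maximal inequality, the probability is at most $\prod_{i\in I}f_{y_i}/v$. □

If $x$ misses at level at least $v\ge1$, its buckets have distinct keys $y_1,\dots,y_d$, all different from $x$. For a given tuple, the necessary hash collisions have probability $l^{-d}$. Lemma 3 gives

$$\mathbb P[x\text{ ever misses at a level}\ge v]\ \le\ \min\Big(1,\ l^{-d}\!\!\sum_{\substack{y_1,\dots,y_d\ne x\\ \text{distinct}}}\ \prod_{i=1}^d\pi_{y_i}(v)\Big).\tag{4}$$

Below, $v$ ranges over $1,2,4,\dots$, and a *$v$-miss* is a miss with level in $[v,2v)$. A bucket receives at most $v$ such misses. Hence flow $x$ makes at most $\min(f_x,v)=v\pi_x(v)$ of them in each array.

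*Proof of Theorem 2.* Fix $x$ and $v$, and write $\rho=\min(1,\nu(v)/l)^d$. By (4), the expected number of $v$-misses made by $x$ is at most $dv\pi_x(v)\rho$.

We next count the $v$-misses into $x$'s bucket in array $i$ while $x$ is its key.

- Suppose that $\nu(v)>l$. There are at most $v$ such misses. By Lemma 3 with $r=1$, there are none except with probability $\pi_x(v)$.
- Suppose that $\nu(v)\le l$. A flow $z\ne x$ makes at most $v\pi_z(v)$ such misses. The argument for (4), applied to $z$ with $y_i=x$, shows that it makes none except with probability $l^{-d}\pi_x(v)\nu(v)^{d-1}$. Now sum over $z$.

In both cases the expected number is at most $v\pi_x(v)\rho$. There are $d$ arrays, and each $v$-miss has level below $2v$. Lemma 1 therefore gives

$$\mathrm{Var}[\widehat f_x]\le4d\sum_v v\min(f_x,v)\min(1,\nu(v)/l)^d.$$

Summing over $x\in S$ and using the nonpositive covariances proves the first inequality.

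For the second, use $\min(f_x,v)\le f_x$ and $\nu(v)\le N/v$. In the sum $\sum_v v\min(1,N/(lv))^d$, the terms with $v\le N/l$ total at most $2N/l$. So do the other terms, because $d\ge2$. □

### A.3 Total Variance: Upper Bound

In this section we prove the upper bound of Theorem 1 for an arbitrary order.

*Proof.* Let $\Gamma(v)$ be the sum of $\prod_i\pi_{y_i}(v)$ over ordered $(d+1)$-tuples of distinct flows, and put

$$G(v)=\min\big(\nu(v),\ l^{-d}\,\Gamma(v)\big).$$

Flow $x$ makes at most $dv\pi_x(v)$ $v$-misses. By Lemma 1 and (4), the total variance is at most $4d\sum_v v^2G(v)$. Since $G$ is nonincreasing, $v^2G(v)\le\frac83\int_{v/2}^v uG(u)\,du$. It remains to bound $\int_0^\infty uG(u)\,du$. We split the integral at $\tau_{d+1}$.

**Low levels.** Let $u<\tau_{d+1}$, so that $\nu(u)>d+1$. We have $\Gamma\le\nu^{d+1}$, and $\nu(u)>j$ holds exactly when $u<\tau_j$. Hence

$$G(u)\le l^{-d}\,\nu(u)\min(\nu(u),l)^d\ \lesssim\ l^{-d}\,\nu(u)\sum_{j=d+1}^{l}j^{d-1}\,\mathbf 1[u<\tau_j].$$

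The function $u\nu(u)=\sum_x\min(f_x,u)$ is nondecreasing, so it is at most $j\tau_j$ for $u<\tau_j$. Therefore

$$\int_0^{\tau_{d+1}}uG(u)\,du\ \lesssim\ l^{-d}\sum_{j=d+1}^{l}j^d\tau_j^2.$$

For each $j$, put $k=\max(d,\lfloor j/2\rfloor)$. Then $k<j\le3k$ and $j-k\gtrsim j$. Lemma 2 gives

$$j\tau_j^2\le\frac{jT_k^2}{(j-k)^2}\le\frac{2jk}{(j-k)^2}\,\mathrm{OPT}_k\lesssim\mathrm{OPT}_k.$$

Each $k$ arises from at most $d+2$ values of $j$. By (3), the low levels contribute $\lesssim\mathbb E[\mathrm{OPT}_J]$.

**High levels.** Let $u\ge\tau_{d+1}$, so that $\nu(u)\le d+1$. In any tuple of $d+1$ distinct flows, the three largest indices are at least $d+1$, $d$ and $d-1$, respectively. Consequently

$$\Gamma(u)\le(d+1)!\ \nu(u)^{d-2}\cdot\frac{T_d}u\cdot\min\Big(\nu(u),\frac{T_{d-1}}u\Big)\cdot\min\Big(\nu(u),\frac{T_{d-2}}u\Big).$$

It follows that

$$\int_{\tau_{d+1}}^\infty uG(u)\,du\ \lesssim\ \frac{T_d}{l^d}\int_0^\infty\min\Big(1,\frac{T_{d-1}}u\Big)\min\Big(1,\frac{T_{d-2}}u\Big)du=\frac{T_dT_{d-1}}{l^d}\Big(2+\ln\frac{T_{d-2}}{T_{d-1}}\Big).$$

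By Lemma 2, $T_dT_{d-1}\le2d\,\mathrm{OPT}_d$. This proves the upper bound in (2). The claim about partial keys follows from Lemma 1. □

### A.4 Total Variance: Lower Bound

In this section we give one order for each term of (2). In both orders, the packets of each flow are consecutive. The hash values of an arriving flow are then independent of the current state.

Put $L=\lfloor l/2\rfloor\ge2d$ and $\gamma=2^{-d}/d$. A flow *seeds* array $i$ if all its buckets are empty when it arrives and its first packet chooses array $i$. Its whole size then goes into that bucket.

Nonempty buckets have distinct keys. So while the first $L$ flows arrive, every array is at least half empty. Each of these flows therefore seeds any prescribed array with probability at least $\gamma$, conditionally on the past.

**Lemma 4.** *If the flows arrive in the order $1,2,3,\dots$, the total variance is $\gtrsim\mathbb E[\mathrm{OPT}_J]$.*

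*Proof.* Let $m_x$ be the smallest value among the buckets of $x$ when $x$ arrives. Let $d\le j\le L$ and $x>j$. Summing over the $d$-tuples of flows among $1,\dots,j$ that could seed the $d$ arrays, we get

$$\mathbb P[m_x\ge f_j]\ \ge\ p_j:=\gamma^d\,l^{-d}\,j(j-1)\cdots(j-d+1).$$

Put $p_{d-1}=0$. Then $p_j-p_{j-1}\gtrsim j^{d-1}/l^d$. Summation by parts yields

$$\mathbb E\big[m_x\mathbf 1[m_x\ge f_x]\big]\ \ge\sum_{j=d}^{\min(L,\,x-1)}f_j\,(p_j-p_{j-1}).$$

If $m_x\ge f_x$, then all packets of $x$ miss with probability at least $(1-\frac1{m_x+1})^{f_x-1}\ge1/e$. Each of these misses has level at least $m_x$.

Write $P_j=f_jT_j$, a nonincreasing sequence. By Lemma 1, the total variance is

$$\gtrsim\ l^{-d}Q,\qquad\text{where }Q=\sum_{j=d}^{L}j^{d-1}P_j.$$

The sketch is an unbiased table with $dl$ rows. Its total variance is therefore also at least $\mathrm{OPT}_{dl}\ge T_{dl}^2/(2dl)$. By (3), it remains to prove that

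$$\sum_{j=d}^l j^{d-1}\mathrm{OPT}_j\ \lesssim\ Q+l^{d-1}T_{dl}^2.\tag{5}$$

For $d\le j<2d$, Lemma 2 gives $\mathrm{OPT}_j\le\mathrm{OPT}_d\le2P_d+2T_d^2$. For $j\ge2d$, it gives $\mathrm{OPT}_j\le2T_i^2/i$ with $i=\lfloor j/2\rfloor$. The left side of (5) is thus

$$\lesssim\ P_d+\sum_{i=d}^{l}i^{d-2}T_i^2.$$

Next, $T_i^2-T_{i+1}^2=f_{i+1}^2+2P_{i+1}\le3P_i$, so $T_i^2\le T_{dl}^2+3\sum_{s=i}^{dl-1}P_s$. We substitute this and exchange the sums, using $d\ge2$. The left side of (5) is then

$$\lesssim\ l^{d-1}T_{dl}^2+\sum_{s=d}^{dl}s^{d-1}P_s.$$

The terms with $s\le L$ sum to $Q$. The others sum to at most $(dl)^dP_L\lesssim Q$, because $L\ge2d$ and $P$ is nonincreasing. □

If $f_{d-1}<T_{d-1}$, the logarithm in (2) is at most $\ln2$, and Lemma 4 already proves the lower bound. The next lemma handles the remaining case and completes the proof of Theorem 1.

**Lemma 5.** *Suppose that $f_{d-1}\ge T_{d-1}$ and $T_d>0$. Use the order of Lemma 4, but move flow $d-1$ to the end. Then the total variance is $\gtrsim l^{-d}\,\mathrm{OPT}_d\ln(T_{d-2}/T_{d-1})$.*

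*Proof.* Write $x=d-1$. Let $A$ be the event that flows $1,\dots,d-2$ seed arrays $3,\dots,d$, respectively. For $d=2$, the event $A$ always holds. Let $M_1$ and $M_2$ be the total values in arrays 1 and 2 when $x$ arrives. On $A$, we have $M_1+M_2\le T_{d-1}$.

**The cost of the last flow.** Suppose that $A$ holds and that $x$ hashes to the $d-2$ seeded buckets, whose values are at least $f_x$. Let $a,b\ge1$ be the values of its other two buckets.

Suppose that the first $s<f_x$ packets of $x$ have all failed to replace a key. The two values $a_s,b_s$ then satisfy

$$a_s+b_s\le T_{d-1}+s<2f_x,$$

so the next packet goes to the smaller of them. The failure probabilities $V/(V+1)$ telescope, and these $s$ failures have probability $ab/(a_sb_s)$. The expected sum of the levels of $x$'s misses is therefore at least

$$\sum_{s=0}^{f_x-1}\frac{ab}{a_sb_s}\min(a_s,b_s)\ \ge\ \sum_{s=0}^{f_x-1}\frac{ab}{T_{d-1}+s}\ \ge\ ab\,\ln\frac{T_{d-2}}{T_{d-1}}.$$

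The final bound is trivial if $ab=0$. Averaging over the hash values of $x$ shows that the total variance is at least

$$2\,l^{-d}\ \mathbb E[\mathbf 1_AM_1M_2]\ \ln(T_{d-2}/T_{d-1}).$$

Since $\mathrm{OPT}_d\le2T_dT_{d-1}$, it suffices to prove that

$$\mathbb E[\mathbf 1_AM_1M_2]\gtrsim T_d\,(f_d+T_d).\tag{6}$$

Put $U=\sum_{i=d+1}^{L}f_i$ and $\varepsilon=1/(160d)$.

**Case 1: $U\ge\varepsilon T_d$.** Consider the pairs $d\le i<i'\le L$ for which flow $i$ seeds array 1 and flow $i'$ seeds array 2. They give

$$\mathbb E[\mathbf 1_AM_1M_2]\ge\gamma^d\sum_{d\le i<i'\le L}f_if_{i'}\ge\gamma^d\max(f_dU,\ U^2/2).$$

The last step uses $f_dU\ge\sum_{i=d+1}^Lf_i^2$. This proves (6).

**Case 2: $U<\varepsilon T_d$.** The flows with index above $L$ have total size at least $T_d/2$. Since $L-d\ge l/5$, each has size at most $\theta:=5\varepsilon T_d/l$.

Condition on any history up to flow $L$ in which $A$ holds and flow $d$ seeds array 1. Such histories have total probability at least $\gamma^{d-1}$, and they ensure that $M_1\ge f_d$.

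Fix $i\in\{1,2\}$, and let $q$ be the conditional probability that $M_i<l\theta/2$. Call a flow with index above $L$ *low* if its bucket in array $i$ has value at most $\theta$ when it arrives. Whenever array $i$ has total value below $l\theta/2$, at least half its buckets have value at most $\theta$. Each flow with index above $L$ is therefore low with probability at least $q/2$.

The $s$-th packet of a low flow leaves the updated bucket with value at most $\theta+s\le2\theta$. Hence the low flows have total size at most $2\theta dl$. Taking expectations gives

$$qT_d/4\le2\theta dl=10d\varepsilon T_d,$$

so $q\le1/4$. With conditional probability at least $1/2$, both $M_1$ and $M_2$ are thus at least $l\theta/2=\frac52\varepsilon T_d$. Together with $M_1\ge f_d$, this proves (6). □

### A.5 Skewed Traffic

*Proof of Corollary 1.* For $j\le2dl$, we have $Fj^{-\alpha}/2\le f_j\le Fj^{-\alpha}$. Hence $N\asymp F$, and $T_j\asymp Fj^{1-\alpha}$ for $1\le j\le dl$. Lemma 2 with $i=\lfloor j/2\rfloor$ gives $\mathrm{OPT}_j\asymp N^2j^{1-2\alpha}$ in this range. The logarithm in (2) is bounded. Thus $W\asymp N^2l^{-d}\sum_{j=d}^lj^{d-2\alpha}$, which gives the three cases. □

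*Proof of Corollary 2.* In (a), equation (1) gives $\mathrm{OPT}_j=N^2(1/j-1/k)$ for $j<k$, and $\mathrm{OPT}_j=0$ otherwise. The logarithm is at most $\ln2$, and $\sum_{j=d}^{k-1}j^{d-2}(1-j/k)\asymp k^{d-1}$.

In (b), Lemma 2 with $i=1$ gives $\mathrm{OPT}_j\asymp m^2/j$ for $2\le j\le l$, and $T_0/T_1=1+B/m$. In both parts, the claim now follows from (2) and (3). □

### A.6 Arrival Order

*Proof of Theorem 3.* In case (b), some flow is unrecorded at all times, and its error after a full round is $N/k$. We prove (a).

Call a miss at level 0 a *fill*. A fill reduces the number of unrecorded flows by one, and other packets leave that number unchanged. There are thus at most $k$ fills. It suffices to show that, for every $t_0$, the following event has probability zero: no fill occurs after round $t_0$, and some flow is always unrecorded.

Consider a moment in round $t\ge2t_0+4$ at which no fill has occurred since round $t_0$ and some flow is unrecorded. A nonempty bucket gains at least one packet per full round, either from its key or from a packet that evicts that key. All nonempty buckets therefore have values in $[t/2,\,kt]$.

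The current keys form a matching of flows to buckets that is not maximum. So there is an augmenting path. It consists of an unrecorded flow $y$ and distinct buckets $b_1,\dots,b_r$ such that $y$ hashes to $b_1$, the key of $b_i$ hashes to $b_{i+1}$, and $b_r$ is empty. Choose such a path with $r$ minimal, and note that $r\le k$.

If $r=1$, a fill occurs within $k$ packets. Suppose that $r>1$. Then no unrecorded flow has an empty bucket.

Put $R=d(k+4)t$, and consider the next $kR$ packets. Draw their tie-breaking orders in advance, and run the sketch with all key replacements suppressed. We claim that $b_1$ receives at least $t$ misses in this run.

Otherwise, some bucket $b\ne b_1$ receives at least $R/d$ of the $R$ packets of $y$. Let the last of them be the $s$-th packet of $y$ in the run. Just before it, $b$ has value at least $(s-1)+(R/d-1)$, counting the hits of its key and the earlier packets of $y$. At that moment $b_1$ has value less than $kt+s+t$, which is smaller. This contradicts the choice of $b$.

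The true process follows the suppressed run until its first replacement. Each miss in the run causes a replacement with probability between $1/(k(t+R))$ and $2/t$. The first replacement therefore occurs at $b_1$ with probability at least

$$\frac{t}{k(t+R)}\Big(1-\frac2t\Big)^{kR}\ \ge\ c,$$

where $c>0$ depends only on $k$ and $d$. This replacement makes the former key of $b_1$ unrecorded and leaves $b_2,\dots,b_r$ as they were. So it shortens the shortest augmenting path.

Repeating the argument shows that, from every moment of the kind considered, a future fill has conditional probability at least $c^k$. By Lévy's zero–one law, the event above has probability zero.

Once all flows are recorded, every packet is a hit and the errors never change again. The total squared error is always at most $2N^2$, so bounded convergence shows that its expectation is $o(N^2)$. □
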